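# ON THE CONVERGENCE OF MORRISON'S METHOD

Claude

*Autonomous unpublished manuscript*

Grzegórski and Popławska [2] carried the least squares method of Morrison [4] over to Banach spaces and to constraints containing both equalities and inequalities; an earlier algorithm based on that method is due to Kowalik, Osborne and Ryan [3]. The main result of [2], Theorem 5, says that the method, started from a lower estimate of the optimal value, converges to this value whenever the minima involved are attained and a certain perturbation function is continuous at zero. This note gives a shorter, self-contained proof. Each new estimate lies between the last computed value of the functional and the optimal value, and so both limits asserted by the theorem follow from one chain of inequalities.

**1.** The setting and the notation are those of [2]. Let $B_1, B_2$ be Banach spaces, let $f, g_1,\ldots,g_n$ be real functionals on $B_1$, and let $A\colon B_1\to B_2$ be an operator.

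PROBLEM 1 (with constraints). Find a point $\bar x$ minimizing $f$ on the set

$$S=\{x\in B_1:\ A(x)=0,\ g_i(x)\geqslant 0 \text{ for } i=1,\ldots,n\}.$$

Fix weights $\lambda_1,\ldots,\lambda_n>0$ and a real functional $h$ on $B_2$ such that $h[0]=0$, and $h[y_1]<h[y_2]$ whenever $\|y_1\|<\|y_2\|$. For $x\in B_1$ and $L=(l_1,\ldots,l_n)\in R^n$ put

$$P(x,L)=h[A(x)]+\sum_{i=1}^n\lambda_i\big(g_i(x)-l_i^2\big)^2 .$$

PROBLEM 2 (without constraints). For a given number $M$, find a pair $(x^*,L^*)\in B_1\times R^n$ minimizing

$$F(x,L,M)=\big(f(x)-M\big)^2+P(x,L).$$

ALGORITHM. Start from any $M_1\leqslant f(\bar x)$. For $k=1,2,\ldots$ take a solution $(x_k^*,L_k^*)$ of Problem 2 with $M=M_k$, and put

$$M_{k+1}=M_k+\sqrt{F(x_k^*,L_k^*,M_k)} .$$

As in [2], the existence of $\bar x$ and of the pairs $(x_k^*,L_k^*)$ is assumed. If $M_{k+1}=M_k$, the process stops; we then repeat the last step indefinitely, so that the sequences are always infinite.

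For $d\geqslant0$ define

$$T_d=\{x\in B_1:\ P(x,L)=d \text{ for some } L\in R^n\},\qquad m(d)=\inf_{x\in T_d}f(x).$$

This is the function $m$ of [2], except that the infimum need not be attained. Every term of $P$ is non-negative, and $P(x,L)=0$ means exactly that $A(x)=0$ and $g_i(x)=l_i^2$ for all $i$. Thus $T_0=S$ and $m(0)=f(\bar x)$.

**2.** We now prove the convergence.

THEOREM. *Suppose that Problem* 1 *has a solution $\bar x$, that $M_1\leqslant f(\bar x)$, and that Problem* 2 *has a solution at each step of the Algorithm. If $m$ is continuous at $0$, or only lower semicontinuous there, then $M_k\to f(\bar x)$ and $f(x_k^*)\to f(\bar x)$.*

Proof. Put $d_k=P(x_k^*,L_k^*)\geqslant 0$. Since $\bar x\in T_0$, the minimum in Problem 2 is at most $\big(f(\bar x)-M\big)^2$. Therefore

$$\big(f(x_k^*)-M_k\big)^2+d_k=(M_{k+1}-M_k)^2\leqslant\big(f(\bar x)-M_k\big)^2. \tag{1}$$

The inequality in (1) gives, by induction, $M_k\leqslant M_{k+1}\leqslant f(\bar x)$, whence $M_{k+1}-M_k\to0$. The equality in (1) then gives $d_k\to0$ and $f(x_k^*)\leqslant M_{k+1}$. As $x_k^*\in T_{d_k}$, we obtain

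$$m(d_k)\leqslant f(x_k^*)\leqslant M_{k+1}\leqslant f(\bar x)=m(0). \tag{2}$$

By hypothesis $\liminf m(d_k)\geqslant m(0)$, so all terms of (2) tend to $f(\bar x)$, q.e.d.

**3.** Several steps above also occur in [2], which builds on [4]: the equality $m(0)=f(\bar x)$, the bound $M_k\leqslant f(\bar x)$, and the relations $d_k\to0$ and $m(d_k)\leqslant f(x_k^*)$. The simplification comes from the inequality $f(x_k^*)\leqslant M_{k+1}$, which is not used there. It removes three parts of the original argument:

- Theorem 1 of [2], a separate proof that $f(x_k^*)\leqslant f(\bar x)$. This bound is now part of (2).
- The $\varepsilon$–$\delta$ estimate carried out with the auxiliary minimizers $\bar x_{d_k}$ of $f$ on $T_{d_k}$. These points are not needed.
- The second passage to the limit, which transfers convergence from $f(x_k^*)$ to $M_k$ through $|f(x_k^*)-M_k|\to0$. In (2) both sequences are enclosed at once.

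This comparison is with [2], the only proof of the theorem in this generality that I know. I have not consulted the full texts of [3] and [4], and claim no priority for the elementary inequality itself. Lower semicontinuity of a perturbation function is a familiar condition in the theory of penalty methods; see, for instance, Theorem 2 of [1].

For practical purposes, it is suggested at the end of [2] that the weights $\lambda_i$ be increased during the computation. The proof above covers this variant unchanged. Let step $k$ use weights $\lambda_i^{(k)}\geqslant\lambda_i$, while $d_k$ and $m$ are still defined with the original ones. The new penalty is at least $P$ and has the same zeros. Hence (1) holds with its equality replaced by $\leqslant$, which is the only direction used, and the Theorem remains true under the same assumptions.

---

**O ZBIEŻNOŚCI METODY MORRISONA**

STRESZCZENIE

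Nota zawiera krótki dowód twierdzenia z pracy [2] o zbieżności metody Morrisona w przestrzeni Banacha. Zakłada się, że zadanie wyjściowe i zadania pomocnicze mają rozwiązania, oszacowanie początkowe nie przekracza wartości optymalnej, a funkcja $m$ jest półciągła z dołu w zerze. Zbieżność ciągów $M_k$ i $f(x_k^*)$ do wartości optymalnej wynika wtedy z jednego łańcucha nierówności.
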